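\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbf 1}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Gc}{\mathcal G}
\newcommand{\di}{\,\mathrm d}
\newcommand{\db}{\mathrm{db}}
\newcommand{\slb}{\mathrm{sb}}
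\newcommand{\mb}{\mathrm{mb}}

\begin{document}

\title[The limits of blocks declustering]{The limits of blocks declustering: optimal rates for the cluster size distribution of finitely dependent time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bücher and Jennessen estimate the limiting cluster size distribution $\pi$ of a stationary time series at rate $\sqrt k$ from $k$ blocks of length $b$. We ask whether a better rate results from using all $b$ order statistics of each block. The competitors are arbitrary functions of the sorted disjoint blocks, and sums of such functions over all shifts of the block grid, which include sliding blocks means. Around every $\pi$ with support $\{1,\dots,M\}$, $M\ge3$, a fixed parametric family of finitely dependent series is constructed in which the raw data give the rate $\sqrt{kb}$, while every competitor has worst-case mean squared error at least $c/k$ for each of $\pi(1),\dots,\pi(M)$ and for the extremal index, however large $b$ is. One quantity escapes this barrier, namely $\sigma^2=\sum_j j^2\pi(j)/\sum_j j\pi(j)$. Over sufficiently large classes of finitely dependent series with second order exponent $\rho$, and for $4\le k\le b^\gamma$ with $\gamma<2\rho$, the minimax risk of the competitors for a smooth non-constant functional of $\pi$ is of order $1/(k\log b)$ if the functional depends on $\sigma^2$ only, and of order $1/k$ otherwise.
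\end{abstract}

\maketitle

\section{Introduction}

High threshold exceedances of a stationary time series tend to arrive in groups. Under weak long range conditions, their number in a long period is asymptotically compound Poisson \citep{HHL88}. The limit is described by the extremal index $\theta$, which governs how often groups occur, and by the limiting cluster size distribution $\pi$, which governs how large they are.

Many estimators for these objects cut a sample of size $n=kb$ into $k$ blocks of length $b$; see \cite{Hsi91} and \cite{Rob09} for $\pi$, and \cite{RSF09}, \cite{Nor15}, \cite{BB18} and \cite{BJ20} for $\theta$. \cite{BJ22} estimate $\pi$ by counting how many observations of one block exceed the maximum of another. They obtain asymptotic normality at rate $\sqrt k$ and show that sliding blocks are at least as efficient as disjoint blocks. Related work on sliding blocks \citep{CK21,DN21,BS24} likewise concerns the asymptotic variance of given statistics.

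The present paper asks whether the rate $\sqrt k$ belongs to these particular estimators or to the blocks themselves. The estimators ignore the order of the observations within a block, and in effect they use only its few largest values. But a sorted block has $b$ entries, and the further entries can be very informative. If the members of a cluster are tied, for instance, then clusters can be read off at every depth. We are not aware of a published lower bound for estimators that use whole sorted blocks.

We work with finitely dependent series whose cluster sizes are at most $M$. Our class of estimators contains all bounded functions of the sorted disjoint blocks, all sliding blocks means, and all averages of disjoint blocks estimators over shifts of the grid. The answer has two parts.

First, for $M\ge3$ the rate $\sqrt k$ cannot be improved for $\theta$ or for any of $\pi(1),\dots,\pi(M)$. This holds locally at every $\pi$ with full support, for every $k$ and all large $b$, and already in a fixed parametric family with known margins, where the raw data give the rate $\sqrt n$. The bound extends to smooth functions of sliding blocks $V$-statistics with bounded kernels of any fixed order. The estimators of \cite{BJ22} attain it if a second order condition with exponent $\rho$ holds and $k\le b^{2\rho}$.

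Second, among smooth functionals of $\pi$, the only exceptions are the functions of
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\sum_j j^2\pi(j)}{\sum_j j\pi(j)},
\end{equation}
the factor by which clustering inflates the variance of exceedance counts. For these, the optimal rate is $\sqrt{k\log b}$ when $4\le k\le b^\gamma$ with $\gamma<2\rho$, and a rank-based estimator attains it. In particular, four sorted blocks of growing length determine $\sigma^2$, while for $M\ge 3$ no fixed number of them allows for uniformly consistent estimation of $\theta$. We determine orders of magnitude, not constants. Estimators that use the times of exceedances within a block, as in \cite{FS03}, are outside the scope of the lower bounds.

The following heuristic explains the dichotomy. At a threshold with $\tau\ge1$ expected exceedances per block, the $m$th cumulant of the count is of order $\tau$, and its empirical version has a standard deviation of order $\tau^{m/2}$ per block. Each doubling of $\tau$ thus adds information of order $\tau^{2-m}$. This sums to $\log b$ for $m=2$ and to a constant for $m\ge3$.

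The closest earlier results known to us concern compound Poisson processes observed at a single sampling interval. \cite{DH11} and \cite{Duv14} describe the information that is lost when long increments become Gaussian, and \cite{Tra15} gives information bounds at a fixed interval. Here all thresholds are observed jointly, down to the centre of the distribution, and the blocks may overlap, so that neither a Poisson nor a Gaussian approximation covers the data. Our bounds also differ from the classical minimax bounds of extreme value theory \citep{HW84,Dre01}, whose alternatives are hidden beyond a threshold that moves with $n$. The tools we borrow are Hoeffding's decomposition \citep{Hoe48}, the van Trees inequality \citep{BG90,GL95}, the splitting of a uniform component from a density, and the Chen--Stein method \citep{AGG89}. Stationary sequences with a prescribed $\pi$ were constructed by \cite{BN10}, and the link between $\sigma^2$ and the variance of block counts appears in \cite{RSF09}.

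Section~\ref{sec:prelim} introduces the class of blocks statistics and the estimators, and Section~\ref{sec:cond} the class of time series. The results are stated in Section~\ref{sec:main} and proven in Section~\ref{sec:proofs}. The lower bounds rest on an information inequality for sorted blocks, which is presented in Section~\ref{sec:info} and proven in Section~\ref{sec:proofinfo}. Two standard tools are recorded in the appendix.

\section{Mathematical preliminaries and definition of estimators}\label{sec:prelim}

Let $(X_t)_{t\in\Z}$ be stationary with continuous marginal c.d.f.\ $F$. The variables $U_t=1-F(X_t)$ are standard uniform, and we call $t$ an \emph{exceedance} at level $u$ if $U_t\le u$. Put $N_b(u)=\sum_{t=1}^b\I(U_t\le u)$. For the series considered below, $N_b(\tau/b)$ converges in distribution, as $b\to\infty$, to a compound Poisson law with intensity $\theta\tau$ and jump distribution $\pi$. This identifies $\theta$ and $\pi$. We write $p^{(\tau)}$ for the probability mass function of the limit.

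Fix $M\ge2$ and suppose that $\pi$ is concentrated on $\{1,\dots,M\}$. The numbers $\lambda_j=\theta\pi(j)$ will satisfy $\sum_j j\lambda_j=1$, see Lemma~\ref{lem:basic}; in particular $\theta\ge1/M$. The convenient coordinates are their binomial moments $\kappa_m$, for which
\begin{equation}\label{eq:kappa}
\kappa_m=\sum_{j=m}^M\binom jm\lambda_j,
\qquad
\lambda_j=\sum_{m=j}^M(-1)^{m-j}\binom mj\kappa_m .
\end{equation}
Thus $\kappa_1=1$ and $\sigma^2=1+2\kappa_2\in[1,M]$. The vector $\kappa=(\kappa_2,\dots,\kappa_M)$ ranges over a simplex $\Delta\subset\mathbb R^{M-1}$. It is in smooth one-to-one correspondence with $\pi$, and the interior points of $\Delta$ correspond to the distributions with support $\{1,\dots,M\}$. A \emph{smooth functional} is a real function $\psi$ that is continuously differentiable on a neighbourhood of $\Delta$. We write $\partial_m\psi=\partial\psi/\partial\kappa_m$.

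Suppose that $X_1,\dots,X_n$ are observed, where $n=kb$. For $1\le t\le n-b+1$, let $W_t$ be the vector of all order statistics of $X_t,\dots,X_{t+b-1}$. Knowing the \emph{sorted block} $W_t$ is the same as knowing how many of its observations exceed $x$, for every real $x$.

\begin{defn}\label{def:blocks}
A \emph{blocks statistic} is a sum $T=\sum_{a=1}^bT_a$, where $T_a$ is a bounded measurable function of those among $W_a,W_{a+b},W_{a+2b},\dots$ that are observed.
\end{defn}

The functions and their bounds may depend on $k$ and $b$ in any way. Taking a single summand gives all bounded functions of the sorted disjoint blocks. Up to truncation, these include the disjoint blocks estimators of \cite{Hsi91}, \cite{Rob09}, \cite{Nor15} and \cite{BJ22}, with any choice or aggregation of thresholds that is made from the sorted blocks. The definition also covers the average of any such estimator over the $b$ shifts of the grid, and every sliding sum $\sum_t\varphi_t(W_t)$ with bounded $\varphi_t$.

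We now recall the estimators of \cite{BJ22}. With $\bar p(j)=\int_0^\infty p^{(\tau)}(j)\theta e^{-\theta\tau}\di\tau$, it is shown in Section~2 of that paper that
\begin{equation}\label{eq:rec}
\pi(j)=4\bar p(j)-2\sum_{i=1}^{j-1}\pi(j-i)\bar p(i),\qquad j\ge1 .
\end{equation}
Consider the ordered pairs of non-overlapping blocks, taken from the $k$ disjoint blocks ($\mb=\db$) or from the $n-b+1$ sliding blocks ($\mb=\slb$). Let $\hat{\bar p}_n^{\,\mb}(j)$ be the proportion of pairs in which exactly $j$ observations of the second block exceed the maximum of the first. Inserting these proportions into \eqref{eq:rec} yields $\hat\pi_n^{\mb}(j)$.

Our estimator for $\sigma^2$ averages a variance-to-mean ratio over many thresholds. Let $k\ge4$, let $\rho\in(0,1]$ be the exponent from Condition~\ref{cond} below, and put
\[
k_0=\lfloor k/4\rfloor,\qquad J=\lfloor\log_2(bk^{-1/(2\rho)})\rfloor,\qquad \Jc=\{\lceil J/2\rceil,\dots,J\},
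\]
assuming that $J\ge1$. For $j\in\Jc$, let $x_j$ be the $(k_02^j)$th largest observation in the first $k_0$ disjoint blocks, and let $N_{i,j}$ be the number of observations in the $i$th disjoint block that exceed $x_j$. Define
\[
D_j=\sum_{i=k_0+1}^{2k_0}(N_{2i,j}-N_{2i-1,j})^2,\qquad
S_j=\sum_{i=k_0+1}^{2k_0}(N_{2i,j}+N_{2i-1,j}).
\]
With the convention $0/0=1$, let $\hat\sigma_n^2$ be the point of $[1,M]$ nearest to $|\Jc|^{-1}\sum_{j\in\Jc}D_j/S_j$. This is a blocks statistic that depends on ranks only.

\section{Regularity conditions}\label{sec:cond}

For $q\in\N$, let
\[
Y_t(u)=\I(U_t\le u,\ U_{t-1}>u,\dots,U_{t-q}>u)\sum_{s=t}^{t+q}\I(U_s\le u)
\]
be the size of the cluster at level $u$ that starts at time $t$, or zero if none starts there.

\begin{cond}\label{cond}
Let $q\in\N$, $K>0$ and $\rho\in(0,1]$.
\begin{enumerate}
\item[(i)] The series $(X_t)_{t\in\Z}$ is stationary and $q$-dependent, and $F$ is continuous.
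\item[(ii)] There are numbers $\lambda_j\ge0$, with $\lambda_j=0$ for $j>M$, such that
\[
|\Prob(Y_0(u)=j)-\lambda_ju|\le Ku^{1+\rho},\qquad j\ge1,\ u\in(0,1].
\]
\end{enumerate}
\end{cond}

The set of laws satisfying the condition is denoted by $\Pc(q,K,\rho)$. It contains $\Pc(q,K,1)$. By Lemma~\ref{lem:basic}, $\theta$ and $\pi$ exist for each of its members, and $\lambda_j=\theta\pi(j)$. Part (ii) is a second order condition, which holds with $\rho=1$ and suitable $M$ and $K$ for independent sequences and for finite moving maxima of Fréchet variables.

Finite dependence is stronger than the mixing conditions of \cite{BJ22}. This restricts our upper bounds. Our lower bounds carry over to any larger class of time series.

\section{Main results}\label{sec:main}

The first result provides, around any cluster size distribution with full support, a parametric family in which sorting the blocks destroys almost all information.

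\begin{thm}\label{thm:family}
Let $\kappa^\circ$ be an interior point of $\Delta$. There exist constants $z_0,C>0$ and $b_0,q_0\in\N$, and laws $\Prob_z$ indexed by $z=(z_2,\dots,z_M)\in\Zc=[-z_0,z_0]^{M-1}$, none of them depending on $k$ or $b$, with the following properties.
\begin{enumerate}
\item[(i)] For every $q\ge q_0$, the family is contained in $\Pc(q,K,1)$ for some $K$. Under $\Prob_z$, the margins are standard uniform and $\kappa=\kappa^\circ+z$.
\item[(ii)] Some estimator $\hat z_n$ based on $X_1,\dots,X_n$ satisfies $\sup_{z\in\Zc}\E_z|\hat z_n-z|^2\le C/n$.
\item[(iii)] For all $k\ge1$, $b\ge b_0$, $z\in\Zc$ and every blocks statistic $T$,
\[
\Big(\frac{\partial}{\partial z_m}\E_zT\Big)^2\le
\begin{cases}
Ck\log b\,\Var_z(T), & m=2,\\
Ck\,\Var_z(T), & 3\le m\le M.
\end{cases}
\]
\end{enumerate}
\end{thm}

Taking $k=1$ in (iii), the Fisher information in all $b$ order statistics of a block stays bounded as $b\to\infty$, in every direction that leaves $\sigma^2$ unchanged. This has the following consequence for estimation.

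\begin{thm}\label{thm:lower}
Let $(\Prob_z)_{z\in\Zc}$ be the family from Theorem~\ref{thm:family} and let $\psi$ be a smooth functional. There exists $c>0$ such that, for all $k\ge1$, $b\ge b_0$ and every blocks statistic $T$,
\[
\sup_{z\in k^{-1/2}\Zc}\E_z\{T-\psi(\kappa^\circ+z)\}^2\ge
\begin{cases}
c/k & \text{if }\partial_m\psi(\kappa^\circ)\ne0\text{ for some }m\ge3,\\
c/(k\log b) & \text{if }\partial_2\psi(\kappa^\circ)\ne0 .
\end{cases}
\]
If $M\ge3$, the first case applies to each of $\theta,\pi(1),\dots,\pi(M)$, at every interior point $\kappa^\circ$.
\end{thm}

The estimator $\hat\pi_n^{\slb}$ compares blocks from different grids, so it is not of the form in Definition~\ref{def:blocks}. However, Theorem~\ref{thm:lower} is local, and therefore passes to estimators that can be linearized. Let $\hat Q_n$ be the empirical distribution of $W_1,\dots,W_{n-b+1}$.

\begin{cor}\label{cor:V}
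Fix $d,p\in\N$ and a twice continuously differentiable function $\Phi$ on $[0,1]^p$. Let $k,b\to\infty$ and consider estimators
\begin{equation}\label{eq:V}
\hat\psi_n=\Phi\Big(\int H_n\di\hat Q_n^{\otimes d}\Big)+r_n,
\end{equation}
where the $H_n$ are arbitrary measurable kernels with values in $[0,1]^p$ and $\sup_{z\in\Zc}\E_zr_n^2=o(1/k)$. If $\partial_m\psi(\kappa^\circ)\neq0$ for some $m\ge3$, then
\[
\liminf_{n\to\infty}\ k\sup_{z\in k^{-1/2}\Zc}\E_z\{\hat\psi_n-\psi(\kappa^\circ+z)\}^2\ge c,
\]
with $c>0$ not depending on $d$, $p$, $\Phi$ or the kernels.
\end{cor}

Overlapping pairs make up a proportion $O(1/k)$ of all pairs of sliding blocks. Hence $\hat\pi_n^{\slb}(j)$ is of the form \eqref{eq:V}, with $d=2$, a polynomial $\Phi$ and $r_n=O(1/k)$. No other choice of bounded kernels, of their order, or of a smooth inversion formula gives a rate better than $\sqrt k$.

We turn to upper bounds.

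\begin{thm}\label{thm:upper}
Let $\Pc=\Pc(q,K,\rho)$ and $\gamma\in(0,2\rho)$. There are constants $C$ and $b_0$ such that the following holds for $b\ge b_0$.
\begin{enumerate}
\item[(i)] For $k\ge2$, $j\le M$ and $\mb\in\{\db,\slb\}$,
\[
\sup_{\Prob\in\Pc}\E\{\hat\pi_n^{\mb}(j)-\pi(j)\}^2\le C(k^{-1}+b^{-2\rho}).
\]
\item[(ii)] For $4\le k\le b^\gamma$,
\[
\sup_{\Prob\in\Pc}\E(\hat\sigma_n^2-\sigma^2)^2\le\frac{C}{k\log b}.
\]
\end{enumerate}
\end{thm}

Together, these results give the order of the minimax risk
\[
\mathcal R_{k,b}(\psi)=\inf_T\sup_{\Prob\in\Pc(q,K,\rho)}\E\{T-\psi(\kappa)\}^2,
\]
where the infimum is over all blocks statistics.

\begin{cor}\label{cor:minimax}
Let $\psi$ be a smooth functional that is not constant on $\Delta$, and let $\rho\in(0,1]$ and $\gamma\in(0,2\rho)$. Let $q$ be sufficiently large, and $K$ sufficiently large given $q$. Then, as $b\to\infty$ and uniformly in $4\le k\le b^\gamma$,
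\[
\mathcal R_{k,b}(\psi)\asymp
\begin{cases}
1/(k\log b) & \text{if $\psi$ is a function of $\sigma^2$ on $\Delta$},\\
1/k & \text{otherwise}.
\end{cases}
\]
In particular, for fixed $k\ge4$, the risk tends to zero if and only if $\psi$ is a function of $\sigma^2$.
\end{cor}

\begin{ex}
If $M=2$, then $\theta=(3-\sigma^2)/2$ and $\pi(2)=1/\theta-1$. Both can be estimated at rate $\sqrt{k\log b}$, so $\sqrt k$ is not optimal in this case.

Now let $M=3$ and let $\kappa^\circ$ correspond to the uniform distribution on $\{1,2,3\}$. Along the line $z=(0,t)$,
\[
(\lambda_1,\lambda_2,\lambda_3)=(\tfrac16+3t,\ \tfrac16-3t,\ \tfrac16+t),\qquad \theta=\tfrac12+t,\qquad\sigma^2=\tfrac73 .
\]
The raw data determine $t$ up to an error of order $n^{-1/2}$, and the sorted disjoint blocks do no better than order $k^{-1/2}$.
\end{ex}

\begin{rem}
Some restriction on how sliding blocks are combined is unavoidable. If $b>q$, then $X_t\ne X_{t+b}$ almost surely, and both values can be read off by comparing $W_t$ with $W_{t+1}$. For $k\ge2$, the whole sequence $(W_t)_t$ therefore determines the raw data, and Theorem~\ref{thm:family}(ii) applies.
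\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

The constants implied by $O(\cdot)$ and $\lesssim$ never depend on $k$, $b$, the level $u$, or the member of the class of laws under consideration. We begin with some consequences of Condition~\ref{cond}.

\begin{lem}\label{lem:basic}
Suppose that Condition~\ref{cond} holds, and put $\theta=\sum_j\lambda_j$ and $\pi(j)=\lambda_j/\theta$. Then $\sum_jj\lambda_j=1$ and, for $u\in(0,1]$,
\begin{gather}
\sum_{h=1}^q\Prob(U_0\le u,U_h\le u)=\kappa_2u+O(u^{1+\rho}),\label{eq:pairs}\\
\sup_{j\ge0}|\Prob(N_b(u)=j)-p^{(bu)}(j)|\lesssim u+bu^{1+\rho}.\label{eq:cp}
\end{gather}
\end{lem}

\begin{proof}
Write $Y_t=Y_t(u)$. Call two exceedances a \emph{conflict} if their distance lies in $(q,2q]$. Two given times form a conflict with probability at most $u^2$.

Suppose that there is no conflict in $[-2q,q]$ and that $0$ is an exceedance. Then exactly one $s\in\{0,\dots,q\}$ has $Y_{-s}>0$, and there is no exceedance in $(q-s,q]$. Decomposing according to $s$ and shifting time by $s$, we get
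\[
u=\E Y_0+O(u^2),\qquad \sum_{h=1}^q\Prob(U_0\le u,U_h\le u)=\E\binom{Y_0}{2}+O(u^2).
\]
The first two assertions now follow from Condition~\ref{cond}(ii).

Next, $N_b(u)=\sum_{t=1}^bY_t$ unless there is a conflict in $[1,b]$ or an exceedance in $[1-q,0]\cup[b+1,b+q]$. This has probability $O(u+bu^2)$. Apply Lemma~\ref{lem:AGG} to the indicators $\I(Y_t=j)$ with $1\le t\le b$ and $1\le j\le q+1$, two of them being neighbours if their times differ by at most $3q$. For $s\neq t$, the probability $\Prob(Y_s>0,Y_t>0)$ is zero if $|s-t|\le q$ and at most $u^2$ otherwise. The Poisson approximation error is thus $O(bu^2)$. Changing the Poisson means $b\Prob(Y_0=j)$ to $bu\lambda_j$ costs a further $O(bu^{1+\rho})$ in total variation, which proves \eqref{eq:cp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
We use the densities $f_{m,\varepsilon}$ on $[0,1]^m$ and the numbers $e_{mj}\in[0,m]$ from Lemma~\ref{lem:dens}, with $e_{mj}=0$ for $j>m$. Let $\lambda_1^\circ,\dots,\lambda_M^\circ>0$ correspond to $\kappa^\circ$.

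\emph{Construction.} Choose $\ell\in\N$ with $\ell\min_j\lambda_j^\circ>3M^2$, and put $n_j=\lceil\ell\lambda_j^\circ\rceil+1$. A \emph{word} is an interval of $\ell$ time points, divided in a fixed way into subintervals of three kinds: one \emph{cell} of each length $m=2,\dots,M$; $n_j$ \emph{slots} of length $j$, for each $j=2,\dots,M$; and \emph{singletons}, one of which is the last point of the word. There is room for this, because
\[
\sum_{j=2}^Mj(n_j+1)\le\ell(1-\lambda_1^\circ)+3M^2<\ell .
\]

Let $(\xi_t)_{t\in\Z}$ be i.i.d.\ Bernoulli$(\beta)$ and let $r\in\N$. A word starts at $t$ if, for some $i\in\{0,\dots,r-1\}$, we have $\xi_{t-i\ell}=1$ and $\xi_s=0$ for $t-i\ell<s<t+\ell$. Words do not overlap. One starts at a given time with probability
\[
\omega=\beta\sum_{i=1}^{r}(1-\beta)^{i\ell-1}\le1/\ell .
\]
As $r\to\infty$ and then $\beta\to0$, this tends to $1/\ell$. We may therefore fix $\beta$ and $r$ such that $\omega n_j\ge\lambda_j^\circ$ for $j=2,\dots,M$. Since also $\omega\sum_me_{mj}\le M^2/\ell<\lambda_j^\circ$, we have
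\[
\alpha_j=\frac{\lambda_j^\circ-\omega\sum_{m=2}^Me_{mj}}{\omega n_j}\in[0,1].
\]
All times outside the words are declared singletons as well. Then any $\ell$ consecutive times contain a singleton.

Given $(\xi_t)_t$, assign values $U_t$ independently to all singletons, slots and cells. A singleton receives a uniform variable. A slot of length $j$ receives one common uniform value with probability $\alpha_j$, and $j$ independent uniform values otherwise. A cell of length $m$ receives a vector with density $f_{m,z_m/\omega}$, which is defined for all $z\in\Zc$ if $z_0$ is small. Let $\Prob_z$ be the law of $(X_t)_t=(1-U_t)_t$.

\emph{Proof of (i).} The series is obtained by applying a fixed function to a finite moving window of an i.i.d.\ sequence. So it is stationary and $q_0$-dependent for some $q_0\ge M$, and its margins are uniform.

Let $q\ge q_0$. Call a cell, a tied slot, or any remaining single time point a \emph{unit}. Given their arrangement, the units are independent. With probability $1-O(u^2)$, at most one of the units meeting $[-q,q]$ contains an exceedance. In that case, for $j\ge1$, we have $Y_0(u)=j$ if and only if the unit containing $0$ has exactly $j$ exceedances, the first of them at $0$. Sum over the position of $0$ within its unit and apply Lemma~\ref{lem:dens}(ii). This gives $\Prob_z(Y_0(u)=j)=\lambda_j(z)u+O(u^2)$ for all $j\ge1$, where $\lambda_j(z)=0$ for $j>M$ and, for $2\le j\le M$,
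\begin{align*}
\lambda_j(z)&=\omega n_j\alpha_j+\omega\sum_{m=j}^M\Big\{e_{mj}+(-1)^{m-j}\binom mj\frac{z_m}\omega\Big\}\\
&=\lambda_j^\circ+\sum_{m=j}^M(-1)^{m-j}\binom mjz_m .
\end{align*}
By \eqref{eq:kappa}, $\kappa=\kappa^\circ+z$.

\emph{Proof of (ii).} The vector $\mu_u(z)=(\Prob_z(Y_0(u)=j))_{j=2}^M$ is a polynomial in $z$ whose degree is bounded in $u$, because each cell density is affine in $z$. It equals $u(\lambda_j(z))_{j=2}^M+O(u^2)$ uniformly on $\Zc$. By equivalence of norms on polynomials of bounded degree, its Jacobian is $uA+O(u^2)$, where $A$ is a constant triangular matrix with unit diagonal. Hence $|\mu_u(z)-\mu_u(z')|\ge c|z-z'|$ for a small fixed $u$ and some $c>0$. The empirical frequencies of the events $\{Y_t(u)=j\}$ estimate $\mu_u(z)$ with mean squared error $O(1/n)$, and the corresponding minimum distance estimator of $z$ satisfies (ii).

\emph{Proof of (iii).} Let $\mathcal F$ be generated by $(\xi_t)_t$, the values in the slots, and the values in the cells of length different from $m$. The law of these variables does not involve $z_m$. Conditionally on $\mathcal F$, we are in the situation of Theorem~\ref{thm:info} with $\varepsilon=z_m/\omega$. With $\mathcal I$ as in that theorem,
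\[
\Big|\frac\partial{\partial z_m}\E_zT\Big|\le\omega^{-1}\E\big[\{\mathcal I\Var_z(T\mid\mathcal F)\}^{1/2}\big]\le\omega^{-1}\{\mathcal I\Var_z(T)\}^{1/2}.
\]
Differentiation and expectation commute here, since $\E_z[T\mid\mathcal F]$ is a bounded polynomial in $z_m$ of degree at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\partial_m\psi(\kappa^\circ)\ne0$. We only use parameters on the $m$th coordinate axis and index them by $t=z_m$. Let $y(t)$ be the corresponding value of $\psi$, and $e(t)=\E_tT$. Choose $t_0\in(0,z_0]$ such that $|y'(t)-y'(0)|\le|y'(0)|/2$ for $|t|\le t_0$, and put $\delta=t_0/\sqrt k$. The density
\[
v(t)=\frac{15}{16\delta}\Big(1-\frac{t^2}{\delta^2}\Big)^2,\qquad|t|\le\delta,
\]
vanishes at $\pm\delta$ and has $\int(v')^2/v=10/\delta^2$. Integration by parts gives
\[
\int y'v=\int e'v+\int(e-y)v' .
\]
By Theorem~\ref{thm:family}(iii), $e'(t)^2\le I\Var_t(T)$, where $I=Ck$ if $m\ge3$ and $I=Ck\log b$ if $m=2$. The Cauchy--Schwarz inequality now yields the van Trees bound
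\[
\frac{y'(0)^2}4\le\Big(\int y'v\Big)^2\le\Big(I+\frac{10k}{t_0^2}\Big)\int\big[\Var_t(T)+\{e(t)-y(t)\}^2\big]v(t)\di t .
\]
This proves both lower bounds.

Finally, \eqref{eq:kappa} gives $\partial_m\theta=(-1)^{m-1}$ and
\[
\theta\,\partial_m\pi(j)=(-1)^{m-j}\binom mj+(-1)^m\pi(j).
\]
At an interior point $\pi(j)<1$, so the right-hand side is non-zero for $m=\max(j,3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
Consider the segment $|t|\le\delta$ from the previous proof, and let $Q_t$ be the law of $W_1$. Theorem~\ref{thm:family}(iii), applied with $k=1$ to indicator functions, shows that the total variation norm of $Q_t-Q_0$ is $O(|t|)=O(k^{-1/2})$.

Next, for fixed $i\ge1$ and any real kernel $H$ with $|H|\le1$, we claim that
\begin{equation}\label{eq:L4}
\E_t\Big\{\int H\di(\hat Q_n-Q_t)^{\otimes i}\Big\}^4\lesssim k^{-2i}.
\end{equation}
The integral is the average, over $i$-tuples of sliding blocks, of a kernel that is bounded by $2^i$ and is $Q_t$-centred in each argument. Expand the fourth power into an average over $4i$-tuples. A term has expectation zero if one of its blocks is at distance more than $q$ from all the others. In each remaining tuple, the blocks form at most $2i$ chains of neighbouring blocks. The proportion of such tuples is $O(k^{-2i})$, which proves \eqref{eq:L4}.

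Put $V_n=\int H_n\di\hat Q_n^{\otimes d}$ and $v_n=\int H_n\di Q_0^{\otimes d}$, and expand $V_n$ according to
\[
\hat Q_n=Q_0+(Q_t-Q_0)+(\hat Q_n-Q_t).
\]
A term with $i$ factors other than $Q_0$ has $L^4(\Prob_t)$-norm $O(k^{-i/2})$. The terms with $i=1$ add up to a statistic $V_n'$ that is linear in $\hat Q_n-Q_0$ and does not depend on $t$. Therefore
\[
T_n=\Phi(v_n)+\nabla\Phi(v_n)^\top V_n'
\]
is a sliding sum, and so a blocks statistic. By Taylor's formula, $\Phi(V_n)-T_n$ has $L^2(\Prob_t)$-norm $O(1/k)$, uniformly in $|t|\le\delta$. Apply the bound from the previous proof to $T_n$ and use Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout, let $b\ge2(q+1)$.

(i) By \eqref{eq:rec}, $\pi(j)$ is a fixed polynomial in $\bar p(1),\dots,\bar p(j)\in[0,1]$, so it is enough to prove the bound for $\hat{\bar p}_n^{\,\mb}(j)$. This is an average of indicators over pairs of blocks. Two of the indicators are independent unless a block of the one pair is within distance $q$ of a block of the other. The variance is thus $O(1/k)$.

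Let $Z=b\min_{1\le t\le b}U_t$ and $\varphi(\tau)=\Prob(N_b(\tau/b)=j)$. All but a proportion $O(1/k)$ of the pairs consist of independent blocks, whence $\E\hat{\bar p}_n^{\,\mb}(j)=\E\varphi(Z)+O(1/k)$. By $q$-dependence,
\[
\Prob(Z>\tau)\le(1-\tau/b)_+^{\lfloor b/(q+1)\rfloor}\le e^{-\tau/(2q+2)} .
\]
So \eqref{eq:cp} gives $\E\varphi(Z)=\E p^{(Z)}(j)+O(b^{-\rho})$. Further,
\[
\E p^{(Z)}(j)-\bar p(j)=\int_0^\infty\frac{\partial p^{(\tau)}(j)}{\partial\tau}\big\{\Prob(Z>\tau)-e^{-\theta\tau}\big\}\di\tau .
\]
The derivative is $O((1+\tau)^je^{-\tau/M})$. The term in braces is $O(b^{-\rho}(1+\tau)^2)$, by \eqref{eq:cp} for $\tau\le b$ and trivially for $\tau>b$. The bias is therefore $O(k^{-1}+b^{-\rho})$.

(ii) Since $k\le b^\gamma$, we have $J\asymp\log b$ for large $b$, and it suffices to bound the risk by a multiple of $1/(kJ)$. Put $u_j=1-F(x_j)$ and $\tau_j=bu_j$. By Lemma~\ref{lem:chernoff}, the event
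\begin{equation}\label{eq:good1}
2^{j-1}\le\tau_j\le2^{j+1}\quad\text{for all }j\in\Jc
\end{equation}
fails with probability $O(J\exp(-ck2^{J/2}))=O(1/(kJ))$. As $|\hat\sigma_n^2-\sigma^2|\le M$, its complement may be ignored.

From now on, condition on the first $k_0$ blocks and assume \eqref{eq:good1}. The blocks entering $D_j$ and $S_j$ are independent of the first $k_0$ blocks. Hence the levels $u_j$ may be treated as constants, and $N_{i,j}$ is almost surely the number of exceedances at level $u_j$ in block $i$. Put
\[
Z_j=\frac{D_j-\sigma^2S_j}{2k_0\tau_j}.
\]

We first bound the mean of $Z_j$. For $\tau=bu\ge1$, \eqref{eq:pairs} yields
\begin{align*}
\Var N_b(u)&=bu(1-u)+2\sum_{h=1}^q(b-h)\{\Prob(U_0\le u,U_h\le u)-u^2\}\\
&=\tau\{\sigma^2+O(u^\rho)\}.
\end{align*}
The covariance between the counts of adjacent blocks is $O(u)$. Since $2^J/b\le k^{-1/(2\rho)}$, we get
\begin{equation}\label{eq:meanZ}
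|\E Z_j|\lesssim u_j^\rho\lesssim2^{-(J-j)\rho}k^{-1/2}.
\end{equation}

Next, let $j\le j'$. A joint cumulant of at most four exceedance indicators vanishes if the ordered time points have a gap larger than $q$. Otherwise it is $O(u_j)$, provided that one of the indicators is at level $u_j$, because every term of the moment--cumulant formula then has a factor of at most $u_j$. So any joint cumulant of at most four block counts, one of them at level $u_j$, is $O(bu_j)=O(\tau_j)$.

Let $A$ and $B$ be the difference and the sum of the counts in one pair of blocks at level $u_j$. Let $A'$ and $B'$ be the corresponding variables for the same or another pair at level $u_{j'}$. As $A$ and $A'$ are centred,
\[
\Cov(A^2,A'^2)=2\Cov(A,A')^2+\cum(A,A,A',A'),
\]
while $\Cov(A^2,B')$, $\Cov(B,A'^2)$ and $\Cov(B,B')$ are themselves joint cumulants. All four covariances are thus $O(\tau_j^2)$, and they vanish unless the two pairs are equal or adjacent. It follows that
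\begin{equation}\label{eq:covZ}
|\Cov(Z_j,Z_{j'})|\lesssim\frac{\tau_j}{k\tau_{j'}}\lesssim k^{-1}2^{-|j-j'|}.
\end{equation}
By \eqref{eq:meanZ} and \eqref{eq:covZ}, $\|Z_j\|_2\lesssim k^{-1/2}$ and $\|\sum_{j\in\Jc}Z_j\|_2\lesssim(J/k)^{1/2}$.

It remains to treat the denominators. Let $\Omega$ be the event that $|S_j/(2k_0\tau_j)-1|\le2^{-j/4-1}$ for all $j\in\Jc$. By Lemma~\ref{lem:chernoff}, its complement has probability $O(J\exp(-ck2^{J/4}))=O(1/(kJ))$. On $\Omega$ we have $|D_j/S_j-\sigma^2-Z_j|\le2^{-j/4}|Z_j|$. Projection onto $[1,M]$ does not increase the error, so that
\[
\|(\hat\sigma_n^2-\sigma^2)\I_\Omega\|_2\le\frac1{|\Jc|}\Big\{\Big\|\sum_{j\in\Jc}Z_j\Big\|_2+\sum_{j\in\Jc}2^{-j/4}\|Z_j\|_2\Big\}\lesssim(kJ)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Suppose that $\psi$ is not a function of $\sigma^2=1+2\kappa_2$. The sections of $\Delta$ with fixed $\kappa_2$ are convex, so $\partial_m\psi\neq0$ somewhere on $\Delta$ for some $m\ge3$. By continuity, this also happens at an interior point. Theorems~\ref{thm:family}(i) and \ref{thm:lower} give the lower bound. For the upper bound, project $(\hat\pi_n^{\db}(j))_{j\le M}$ onto the set of probability vectors and evaluate the functional there. It is Lipschitz as a function of $\pi$, and $b^{-2\rho}\le1/k$, so Theorem~\ref{thm:upper}(i) applies.

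Now suppose that $\psi=\phi(\sigma^2)$. On the edge of $\Delta$ that joins the point masses at $1$ and at $M$, the value of $\sigma^2$ runs affinely through $[1,M]$. Hence $\phi$ is Lipschitz, and $\phi(\hat\sigma_n^2)$ gives the upper bound by Theorem~\ref{thm:upper}(ii). Since $\psi$ is not constant, $\partial_2\psi\ne0$ at some interior point, and Theorems~\ref{thm:family}(i) and \ref{thm:lower} give the lower bound.
\end{proof}

\section{On the information in sorted blocks}\label{sec:info}

Fix $m\ge2$. We first construct densities on $[0,1]^m$ with a parameter that changes the tail dependence of all $m$ coordinates, but none of the lower-dimensional margins. Write $x^*=\max_ix_i$ and, for $0\le s<t\le1$, let
\[
g^{s,t}(x)=\frac{2^{m-1}}m(x^*)^{1-m}\,\I\big(s<x^*\le t,\ \min_ix_i\ge x^*/2\big).
\]
The set $\{x:x^*\le y,\ \min_ix_i\ge x^*/2\}$ has volume $y^m/2^{m-1}$. Therefore
\begin{equation}\label{eq:gnorm}
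\int g^{s,t}=t-s,\qquad\int(g^{s,t})^2=\frac{2^{m-1}}m\int_s^ty^{1-m}\di y .
\end{equation}

For $S\subset\{1,\dots,m\}$, let $g_S^{s,t}$ be the function on $[0,1]^m$ obtained by integrating out the coordinates not in $S$, and put
\[
h^{s,t}=\sum_{S}(-1)^{m-|S|}g_S^{s,t}.
\]
This is the highest order term in Hoeffding's decomposition of $g^{s,t}$. It is symmetric, and it is \emph{degenerate}, meaning that its integral over any one coordinate vanishes. For $s>0$ it is an orthogonal projection of $g^{s,t}$ in $L^2$. Hence
\begin{equation}\label{eq:hnorm}
\|h^{s,t}\|_1\le2^m(t-s),\qquad\|h^{s,t}\|_2\le\|g^{s,t}\|_2\quad(s>0).
\end{equation}

Finally, let $G=\sum_{|S|\ge2}g_S^{0,1}$, with one-dimensional margin $G_1$. For $\eta>0$ and $|\varepsilon|\le\eta/2$, define
\[
f_{m,\varepsilon}(x)=1+\eta\Big\{G(x)-\sum_{i=1}^mG_1(x_i)+(m-1)\int G\Big\}+\varepsilon h^{0,1}(x).
\]

\begin{lem}\label{lem:dens}
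If $\eta=\eta(m)$ is small enough, the following holds uniformly in $|\varepsilon|\le\eta/2$.
\begin{enumerate}
\item[(i)] $f_{m,\varepsilon}$ is a probability density with uniform one-dimensional margins. Moreover, $f_{m,\varepsilon}\ge1/2$, and $|h^{s,t}|\lesssim f_{m,\varepsilon}$ uniformly in $s<t$.
\item[(ii)] There are constants $e_{mj}\in[0,m]$ such that, for $j=1,\dots,m$ and $u\in(0,1]$, the probability under $f_{m,\varepsilon}$ that exactly $j$ coordinates are at most $u$ equals
\[
\Big\{e_{mj}+(-1)^{m-j}\binom mj\varepsilon\Big\}u+O(u^2).
\]
\end{enumerate}
\end{lem}

Fix such an $\eta$. The next result needs no stationarity, and it places no restriction on the observations outside the cells and singletons.

\begin{thm}\label{thm:info}
Let $\Z$ be divided in a non-random way into singletons, cells of $m$ consecutive points, and a remainder, such that any $\ell$ consecutive points contain a singleton. Let $U_t$ be uniform at the singletons, let $U_A=(U_t)_{t\in A}$ have density $f_{m,\varepsilon}$ for every cell $A$, all independently, and let $U_t$ take arbitrary fixed values on the remainder. Put $X_t=1-U_t$.

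There are constants $C$ and $b_0$, depending only on $m$ and $\ell$, such that, for all $k\ge1$, $b\ge b_0$, $|\varepsilon|\le\eta/2$ and every blocks statistic $T$,
\[
\Big(\frac{\mathrm d}{\mathrm d\varepsilon}\E_\varepsilon T\Big)^2\le\mathcal I\Var_\varepsilon(T),
\qquad
\mathcal I=\begin{cases}Ck\log b,&m=2,\\Ck,&m\ge3.\end{cases}
\]
\end{thm}

\section{Proofs for Section~\ref{sec:info}}\label{sec:proofinfo}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
Write $g=g^{0,1}$ and $h=h^{0,1}$.

(i) On the support of $g$, the condition $x_1=y$ forces all coordinates to be at most $2y$, and $g\lesssim y^{1-m}$ there. So the one-dimensional margins of $g$ are bounded, and so is $G_1$. Since $0\le g^{s,t}\le g$, it follows that $|h^{s,t}|\le G+C$ and
\[
f_{m,\varepsilon}\ge1+\eta G/2-C'\eta\ge(1+\eta G)/2
\]
for small $\eta$, where $C$ and $C'$ depend on $m$ only. This gives both inequalities. The one-dimensional margins of $h$, and those of the term in braces in the definition of $f_{m,\varepsilon}$, are zero. Hence $f_{m,\varepsilon}$ is a density with uniform margins.

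(ii) Let $S'\subset\{1,\dots,m\}$ with $|S'|\ge2$, and let $B=\{x:x_i\le u\text{ for all }i\in S'\}$. We may assume that $u\le1/2$. If $x\in B$ and $\min_ix_i\ge x^*/2$, then $x^*\le2u\le1$, so the cut-off at $1$ plays no role. By homogeneity, $\int_Bg$ is a constant multiple of $u$.

If $S\supset S'$, then $\int_Bg_S=\int_Bg$. If $S\not\supset S'$, then $\int_Bg_S=O(u^2)$. Indeed, each coordinate in $S'\setminus S$ contributes a factor $u$, and if $S\cap S'\neq\varnothing$, the bounded margins of $g$ contribute a further factor $O(u)$. Bounded functions also have integral $O(u^2)$ over $B$. Thus $\int_Bf_{m,0}$ is a constant multiple of $u$, up to $O(u^2)$.

By degeneracy, $\int_Bh=0$ if $|S'|<m$. If $|S'|=m$, then $\int_Bh=u+O(u^2)$ by the above and \eqref{eq:gnorm}. The inclusion--exclusion formula for the occurrence of exactly $j$ out of $m$ events now gives the expansion. The probability in question lies in $[0,mu]$, so taking $\varepsilon=0$ and $u\to0$ shows that $e_{mj}\in[0,m]$.
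\end{proof}

The idea behind Theorem~\ref{thm:info} is that a blocks statistic cannot tell the points of a cell from other independent uniform points in the same blocks. The score of a cell can therefore be spread over many $m$-tuples, which makes its variance small. The next lemma does so for all shifts of the grid at once. By a \emph{grid} we mean a partition of $\Z$ into intervals of length $b$, called its blocks.

\begin{lem}\label{lem:spread}
In the situation of Theorem~\ref{thm:info}, let $b\ge8m\ell$. For every cell $A=\{t_1<\dots<t_m\}$, let $\mathcal T_A$ be the set of $m$-tuples of distinct points, each of which is a singleton or belongs to $A$. There are finitely supported signed measures $\mu_A$ on $\mathcal T_A$ with the following properties.
\begin{enumerate}
\item[(i)] Fix any grid. If $\Gamma:\mathcal T_A\to\mathbb R$ depends on its arguments only through the blocks in which they lie, then $\int\Gamma\di\mu_A=\Gamma(t_1,\dots,t_m)$.
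\item[(ii)] Let $\mathcal A$ be a collection of at most $n$ cells. For an $m$-element set $B\subset\Z$, let $w(B)$ be the mass that $\sum_{A\in\mathcal A}\mu_A$ gives to the orderings of $B$. Then $\sum_Bw(B)^2\lesssim nb^{1-m}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $d=\lfloor b/(4m\ell)\rfloor$, which is of order $b$. Choose disjoint sets $L_1,\dots,L_m$ of $d$ singletons each among the $md\ell\le b/4$ points immediately to the left of $A$. Choose $R_1,\dots,R_m$ in the same way to the right of $A$. Let $\nu_j^L$ and $\nu_j^R$ be the uniform distributions on $L_j$ and $R_j$. We have the telescoping identity
\begin{equation}\label{eq:tele}
\bigotimes_{j=1}^m\delta_{t_j}=\bigotimes_{j=1}^m\nu_j^R+\sum_{i=1}^m\Big(\bigotimes_{j<i}\delta_{t_j}\Big)\otimes(\delta_{t_i}-\nu_i^R)\otimes\Big(\bigotimes_{j>i}\nu_j^R\Big).
\end{equation}
In the $i$th summand, replace $\delta_{t_j}$ by $\nu_j^L$ for all $j<i$. That is, define
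\begin{equation}\label{eq:mu}
\mu_A=\bigotimes_{j=1}^m\nu_j^R+\sum_{i=1}^m\Big(\bigotimes_{j<i}\nu_j^L\Big)\otimes(\delta_{t_i}-\nu_i^R)\otimes\Big(\bigotimes_{j>i}\nu_j^R\Big).
\end{equation}

(i) All points involved lie in an interval of at most $b/2+m\le b$ points, which contains at most one block boundary. Fix $i$. If the interval has no boundary to the right of $t_i$, then $t_i$ and $R_i$ lie in the same block, and $\Gamma$ integrates to zero against the $i$th summands of both \eqref{eq:tele} and \eqref{eq:mu}. Otherwise the interval has no boundary to the left of $t_i$. Then $t_j$ and $L_j$ lie in the same block for each $j<i$, and the two integrals agree again. Summing over $i$ proves (i).

(ii) Expanding \eqref{eq:mu} gives $2m+1$ product probability measures with signs $\pm1$. By Minkowski's inequality, each of the $2m+1$ kinds may be treated separately.

Consider first a kind that contains the factor $\delta_{t_i}$. It gives mass $d^{1-m}$ to each of $d^{m-1}$ sets. Different cells charge different sets, because $t_i$ is the only element of such a set that is not a singleton. The sum of the squared weights is thus at most $nd^{1-m}$.

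A kind without a point mass gives mass $d^{-m}$ to each of $d^m$ sets. A given set is charged only by cells within distance $b/4$ of its smallest element, hence by at most $b$ cells. So each weight is at most $bd^{-m}$, and the weights add up to at most $n$. The sum of their squares is at most $nbd^{-m}$.

Both bounds are $O(nb^{1-m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Write $f=f_{m,\varepsilon}$ and split $h^{0,1}=h_-+h_+$, where $h_-=h^{0,1/b}$ and $h_+=h^{1/b,1}$. Let $\mathcal C$ be the collection of the at most $n$ cells that meet $\{1,\dots,n\}$. Since $T$ is bounded and the cell densities are affine in $\varepsilon$,
\begin{equation}\label{eq:score}
\frac{\mathrm d}{\mathrm d\varepsilon}\E_\varepsilon T=\E[T(\Xi_-+\Xi_+)],\qquad\Xi_\pm=\sum_{A\in\mathcal C}\frac{h_\pm(U_A)}{f(U_A)} .
\end{equation}
The summands of $\Xi_-$ are independent and centred. By Lemma~\ref{lem:dens}(i) and \eqref{eq:hnorm},
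\begin{equation}\label{eq:minus}
\E\Xi_-^2\le n\int h_-^2/f\lesssim n\|h_-\|_1\lesssim n/b=k .
\end{equation}

The variance of $\Xi_+$ is too large for this argument. We replace $\Xi_+$ by a variable that has the same covariance with $T$. As $f\ge1/2$, we may generate each cell by tossing a fair coin, using the uniform density on heads and the density $2f-1$ on tails. Let $\mathcal A\subset\mathcal C$ consist of the cells with heads. For $A\in\mathcal C$,
\[
\E\Big[T\frac{h_+(U_A)}{f(U_A)}\Big]=\int\E[T\mid U_A=x]\,h_+(x)\di x=2\E[Th_+(U_A)\I(A\in\mathcal A)],
\]
and so
\begin{equation}\label{eq:split}
\E[T\Xi_+]=2\E\Big[T\sum_{A\in\mathcal A}h_+(U_A)\Big].
\end{equation}

Call a time point \emph{free} if it is a singleton or lies in a cell with heads. Let $\Gc$ be generated by the coins and by the values at the points that are not free. Given $\Gc$, the values at the free points are i.i.d.\ uniform.

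Write $T=\sum_aT_a$ as in Definition~\ref{def:blocks}. Fix $a$, and consider the grid whose blocks start at the points of $a+b\Z$. For distinct free points $s_1,\dots,s_m$, put
\[
\Gamma_a(s_1,\dots,s_m)=\E[T_a\,h_+(U_{s_1},\dots,U_{s_m})\mid\Gc].
\]
Suppose that $s_1',\dots,s_m'$ are also distinct and free, and that $s_j'$ lies in the same block as $s_j$ for each $j$. Then $s_j\mapsto s_j'$ extends to a permutation of the free points that preserves every block. Such a permutation changes neither $T_a$ nor the conditional law of the observations. Hence $\Gamma_a$ depends on its arguments only through their blocks, and Lemma~\ref{lem:spread}(i) applies to it for every $A\in\mathcal A$.

The measures $\mu_A$ do not depend on $a$. Summing over $a$ and over $A\in\mathcal A$, we obtain from \eqref{eq:split} that $\E[T\Xi_+]=\E[T\tilde\Xi_+]$, where
\[
\tilde\Xi_+=2\sum_{A\in\mathcal A}\int h_+(U_{s_1},\dots,U_{s_m})\di\mu_A(s)=2\sum_Bw(B)h_+(U_B).
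\]
Here the weights $w(B)$ are those of Lemma~\ref{lem:spread}(ii). They are $\Gc$-measurable and are carried by sets of free points. Given $\Gc$, the variables $h_+(U_B)$ are centred and pairwise orthogonal, because $h_+$ is degenerate and, of two different $m$-element sets, each has a point outside the other. Thus $\E\tilde\Xi_+=0$, and Lemma~\ref{lem:spread}(ii), \eqref{eq:hnorm} and \eqref{eq:gnorm} give
\begin{equation}\label{eq:plus}
\E\tilde\Xi_+^2\lesssim nb^{1-m}\|h_+\|_2^2\lesssim kb^{2-m}\int_{1/b}^1y^{1-m}\di y\le
\begin{cases}k\log b,&m=2,\\k,&m\ge3.\end{cases}
\end{equation}

By \eqref{eq:score}, the derivative of $\E_\varepsilon T$ equals $\Cov(T,\Xi_-+\tilde\Xi_+)$. The assertion follows from \eqref{eq:minus}, \eqref{eq:plus} and the Cauchy--Schwarz inequality.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lem}[\citealp{AGG89}, Theorem 2]\label{lem:AGG}
Let $(I_i)_i$ be a finite family of indicators with means $p_i$. For each $i$, let $B_i$ be a set of indices containing $i$ such that $I_i$ is independent of $(I_j)_{j\notin B_i}$. Then the total variation distance between the law of $(I_i)_i$ and that of independent Poisson variables with means $p_i$ is at most
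\[
4\sum_i\sum_{j\in B_i}p_ip_j+4\sum_i\sum_{j\in B_i\setminus\{i\}}\E[I_iI_j].
\]
\end{lem}

\begin{lem}\label{lem:chernoff}
Under Condition~\ref{cond}(i), for $r\ge q+1$ and $u,x\in(0,1]$,
\[
\Prob(|N_r(u)-ru|\ge xru)\le2(q+1)\exp\Big(-\frac{x^2ru}{6(q+1)}\Big).
\]
\end{lem}

\begin{proof}
Splitting the times into residue classes modulo $q+1$ writes $N_r(u)$ as a sum of $q+1$ binomial variables, each with mean at least $ru/(2q+2)$. On the event in question, one of them deviates from its mean $\mu$ by at least $x\mu$. By Chernoff's inequality, this has probability at most $2\exp(-x^2\mu/3)$.
\end{proof}

\end{document}
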